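\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\set{\{}{\}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}
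\DeclareMathOperator{\BCH}{BCH}
\DeclareMathOperator{\Melas}{Melas}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{On the Burst-Covering Radius of BCH and Melas Codes over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For BCH and Melas codes of length $q^m-1$ and redundancy $r$, the known methods place the burst-covering radius between roughly $r-m$ and $r-m/2$. We show that over large alphabets it lies at the lower end. For every primitive element, the radius exceeds $r-m+1$ by at most $\ceil{2m\log_q(2w)}$. Here $w=2$ for Melas codes, and $w=\delta$ for primitive narrow-sense BCH codes of designed distance $\delta\leq q$, provided $\delta\leq\max\set{2p,6}$ in characteristic $p$. If $q\geq(2w)^{4m}$, and $\delta\leq p$ in the BCH case, we determine the radius exactly. The main tool is a bound with square-root cancellation in $q$ for pattern frequencies in shift-register sequences. For large fixed $q$ it reaches patterns of length $(1-\varepsilon)m$, whereas the Weil bound stops at $m/2$. These upper bounds give nothing new for binary codes. There we raise the lower bound to $m+\floor{\log_2m}-2$ for all Melas codes, and to $r-m+\log_2m+\log_2\log_2m-O(1)$ for BCH codes correcting a fixed number $e\geq2$ of errors, with $m$ even and a suitable primitive element.
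\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{overing} problems ask how cheaply every syndrome of a linear code can be written in terms of the columns of a parity-check matrix. The classical cost is the number of columns used~\cite{CHLL97}. Sac Himelfarb and Schwartz~\cite{SS26a}, motivated by storage systems that favor contiguous reads, proposed charging instead for the length of a window containing those columns. The worst-case cost is then the \emph{burst-covering radius} $b$ of the code.

They showed that a binary cyclic code of redundancy $r$ has $b\leq r-s$ exactly when every non-zero dual codeword contains $s$ consecutive zeros. For the binary $e$-error-correcting BCH code of length $2^m-1$, with $e\geq2$ fixed, they deduced
\begin{equation}\label{eq:gap}
r-m+2\leq b\leq r-\frac m2+O(1),
\end{equation}
and they obtained the same bounds for the Melas code. The gap in~\eqref{eq:gap} is the first open problem of~\cite{SS26a}. A sequel~\cite[Theorem~32]{SS26b} raised the lower bound for binary Melas codes to $r-m+\frac12\log_2m-O(1)$, which still leaves a gap linear in $m$.

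The term $m/2$ has a familiar origin. Dual codewords are linear-feedback shift-register (LFSR) sequences, and over $\F_q$ a pattern of length $s$ is expected about $q^{m-s}$ times in a period of length $q^m-1$. The estimates of Niederreiter~\cite{Nie86}, of Shi, \"Ozbudak and Sol\'e~\cite{SOS21}, and of~\cite{SS26a} expand this count into character sums and bound each sum separately. The resulting error term has order at least $q^{m/2}$, whatever the value of $s$. Consequently, these estimates cannot guarantee a pattern longer than about $m/2$, over any alphabet.

In this work we remove this barrier for large alphabets. Under a mild condition on the zeros of the code, we prove that each pattern of length $s\leq m$ occurs $N$ times in a non-zero dual codeword, where
\begin{equation}\label{eq:intro1}
\abs*{N-q^{m-s}}<(2w)^m\,q^{(m-s+1)/2}.
\end{equation}
The only codewords excluded are those coming from additive polynomials, which have long runs of zeros for a trivial reason. The parameter $w$ is $2$ for Melas codes and is the designed distance $\delta$ for BCH codes. It follows that
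\begin{equation}\label{eq:intro2}
r-m+1\leq b\leq r-m+1+\ceil*{2m\log_q(2w)}
\end{equation}
for every primitive element. For $q>(2w)^4$ this improves on the Weil-type bound by an amount linear in $m$. If $q\to\infty$ with $m$, however slowly, and $w$ is fixed, it gives $b=r-m+o(m)$. The result covers Melas codes and double-error-correcting BCH codes in every characteristic $p$, and BCH codes with $\delta\leq2p$. When $q\geq(2w)^{4m}$, and $\delta\leq p$ in the BCH case, we find $b$ exactly.

For $q=2$ the upper bound in~\eqref{eq:intro2} is trivial, so the binary gap~\eqref{eq:gap} remains open. We do improve its lower end. We double the logarithmic term of~\cite{SS26b} for all Melas codes, and we show that $b-(r-m)$ is unbounded for binary BCH codes when $m$ is even and the primitive element is chosen suitably.

To prove~\eqref{eq:intro1} we regard the occurrences of a pattern as the points of a variety of dimension $m-s$. Because the positions in a pattern are \emph{consecutive}, the leading coefficients of its equations form Vandermonde matrices. This controls the variety at infinity for every codeword and every pattern. For polynomials of degree prime to $p$, the cohomological vanishing we need could then be taken from Katz~\cite{Kat99}. We give a direct argument which also handles negative exponents and leading exponents that are powers of $p$. The strategy of combining such vanishing with Deligne's theorem and an exponential bound on Betti numbers, so as to obtain results for large fixed $q$, follows Sawin~\cite{Saw21}. His theorem on the divisor function in progressions of $\F_q[X]$ is the closest relative of our result for Melas codes. For Betti numbers we rely on Wan and Zhang~\cite{WZ25} and on Denef and Loeser~\cite{DL91}.

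Section~\ref{sec:prelim} fixes notation and collects the tools. Section~\ref{sec:patterns} proves the bound on pattern frequencies, and Section~\ref{sec:radius} applies it to the burst-covering radius. The lower bounds for fixed alphabets are in Section~\ref{sec:lower}, and Section~\ref{sec:conc} lists the remaining questions. One Betti-number computation is deferred to the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $q$ is a power of a prime $p$, $m\geq2$, $Q=q^m$, and $n=Q-1$. We write $\Tr$ for the trace from $\F_Q$ to $\F_q$, and $\alpha$ for a primitive element of $\F_Q$.

\subsection{Cyclic codes and runs of zeros}

Let $T$ be a finite non-empty set of non-zero integers. We always assume that
\begin{equation}\label{eq:distinct}
\text{the $r\eqdef m\abs{T}$ elements $\alpha^{tq^i}$, with $t\in T$ and $0\leq i<m$, are distinct.}
\end{equation}
They are the roots of a monic polynomial $g\in\F_q[X]$ of degree $r$, which generates an $[n,n-r]_q$ cyclic code $\cC_T$. The $k$th column of its parity-check matrix is $(\alpha^{tk})_{t\in T}\in\F_Q^T$. The \emph{burst-covering radius} $b(\cC_T)$ is the least $b$ for which every syndrome in $\F_Q^T$ is an $\F_q$-linear combination of $b$ cyclically consecutive columns~\cite{SS26a}.

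\begin{definition}
The set $T$ is \emph{admissible} if none of its elements is divisible by $p$, or if all its elements are positive and those divisible by $p$ are powers of $p$. The \emph{width} of $T$ is
\[
w\eqdef\max\set{1,\max T}+\max\set{1,-\min T}.
\]
\end{definition}

\begin{example}\label{ex:codes}
The code $\Melas_q(m)$ has $T=\set{1,-1}$. Condition~\eqref{eq:distinct} holds when $Q>4$, the set is admissible, and $w=2$.

The primitive narrow-sense BCH code of designed distance $\delta$, denoted by $\BCH_q(\delta,m)$, has $T=\set{1,\dots,\delta-1}$. Condition~\eqref{eq:distinct} holds when $2\leq\delta\leq q$, the set is admissible when $\delta\leq\max\set{2p,6}$, and $w=\delta$.

The set $T=\set{1,3,\dots,2e-1}$, which defines the binary $e$-error-correcting BCH code, is admissible over every field of characteristic $2$, and $w=2e$.
\end{example}

With $P(x)=\sum_{t\in T}\gamma_tx^t$, where $\gamma_t\in\F_Q$, we associate the sequence
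\begin{equation}\label{eq:seq}
a_k=\Tr P(\alpha^k),\qquad k\geq0.
\end{equation}
These are the LFSR sequences with connection polynomial $g$, and the vectors $(a_0,\dots,a_{n-1})$ form the dual of $\cC_T$. For $P\neq0$, let $Z(P)$ be the length of the longest run of zeros in~\eqref{eq:seq}. The next lemma is proved in~\cite{SS26a} for $q=2$. We include a proof for all $q$.

\begin{lemma}\label{lem:runs}
We have $b(\cC_T)=r-\min_{P\neq0}Z(P)$.
\end{lemma}

\begin{IEEEproof}
Every syndrome is $z=(f(\alpha^t))_{t\in T}$ for a unique $f\in\F_q[X]$ with $\deg f<r$. Match $z$ with $P=\sum_tz_tx^t/g'(\alpha^t)$. This is a bijection, and the sequence of $P$ is
\[
a_k=\sum_{g(\beta)=0}\frac{f(\beta)\beta^k}{g'(\beta)}.
\]
By Lagrange interpolation, $\sum_\beta h(\beta)/g'(\beta)$ is the coefficient of $X^{r-1}$ in $h$ whenever $\deg h<r$. So for $f\neq0$ the sequence starts with exactly $r-1-\deg f$ zeros. Thus $z$ lies in the span of the first $r-s$ columns if and only if $a_0=\dots=a_{s-1}=0$. Multiplying each $z_t$ by $\alpha^{tk}$ shifts both the columns and the sequence by $k$ places, which gives the claim.
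\end{IEEEproof}

Applying this argument to a single exponent $t\in T$ yields an element $\zeta_t\in\F_Q^*$ such that, for $0\leq s\leq m$,
\begin{equation}\label{eq:single}
\set*{z\in\F_Q:\Tr(z\alpha^{tj})=0\text{ for }0\leq j<s}=\set*{\zeta_tf(\alpha^t):f\in\F_q[X],\ \deg f<m-s}.
\end{equation}

\subsection{Character sums and cohomology}

Let $K$ be an algebraic closure of $\F_q$, and let $\psi$ be the canonical additive character of $\F_q$. Varieties are reduced but may be reducible. Sheaves have coefficients in $\overline{\mathbb{Q}}_\ell$, with $\ell\neq p$. A regular function $G$ defines an Artin--Schreier sheaf $\cL(G)$, which is lisse of rank one, and $\cL(G+G')\cong\cL(G)\otimes\cL(G')$. The Grothendieck trace formula and Deligne's theorem on weights give the following bound.

\begin{theorem}[\cite{Del80}]\label{thm:deligne}
If $G$ is a regular function on a variety $V$, both defined over $\F_q$, then
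\[
\abs*{\sum_{x\in V(\F_q)}\psi(G(x))}\leq\sum_iq^{i/2}\dim H_c^i(V_K,\cL(G)).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.3.10(iii)]{WZ25}}]\label{thm:wz}
Let $V\subseteq\bA_K^m$ have dimension $m-s$ and be cut out by $s$ polynomials of degree at most $d$. For every polynomial $G$ of degree at most $d$,
\[
\sum_i\dim H_c^i(V,\cL(G))\leq\binom ms(d+1)^m.
\]
\end{theorem}

We also need a form of the principle of non-stationary phase. It is a quick consequence of the properties of the $\ell$-adic Fourier transform.

\begin{lemma}\label{lem:phase}
Let $\omega$ be a regular function on a $K$-variety $W$, let $U\subseteq W$ be an open set on which $\omega$ has no zero, and let $\cF$ be a lisse sheaf on $U$. Write $v$ for the coordinate on $\bA^1$ and $\jmath:U\times\bA^1\to W\times\bA^1$ for the inclusion. Then $R\jmath_*(\cF\otimes\cL(v/\omega))$ has zero stalk at every point where $\omega=0$.
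\end{lemma}

\begin{IEEEproof}
The sheaf $\cL(v/\omega)$ is lisse wherever $\omega\neq0$. By smooth base change we may therefore take $U=\set{\omega\neq0}$, after replacing $\cF$ by its derived direct image on this set. Let $\iota:U\to U\times\bA^1$ be the graph of $1/\omega$. Up to a shift, $\cF\otimes\cL(v/\omega)$ is the Fourier transform of $\iota_*\cF$ relative to $U$.

The relative Fourier transform commutes with $\jmath_!$. It also commutes with $R\jmath_*$, because its versions with and without compact supports agree~\cite[Th\'eor\`eme~1.3.1.1]{Lau87}. Now $\jmath\circ\iota$ is a closed immersion, with image $\set{(x,\xi):\omega(x)\xi=1}$, so $\jmath_!\iota_*\cF\cong R\jmath_*\iota_*\cF$. Taking Fourier transforms shows that the complex in the statement is an extension by zero.
\end{IEEEproof}

\section{Pattern Frequencies beyond the Weil Bound}
\label{sec:patterns}

\subsection{A vanishing theorem}

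Let $S$ be a finite set of non-zero integers with $d\eqdef\max S>0$. We consider two cases.
\begin{itemize}
\item[(P)] All elements of $S$ are positive. There is $\nu\in S$ prime to $p$ such that either $\nu=d$, or $\nu\geq2$ and all larger elements of $S$ are powers of $p$. We put $\bG=\bA^1$ and $w_S=d+1$.
\item[(L)] The least element of $S$ is $-u<0$, and $p\nmid du$. We put $\bG=\bA^1\setminus\set{0}$, $\nu=d$, and $w_S=d+u$.
\end{itemize}
Fix $0\leq s<m$, and consider functions on $\bG^m$ of the form
\begin{equation}\label{eq:G}
G_j(x_0,\dots,x_{m-1})=c_j+\sum_{i=0}^{m-1}\sum_{t\in S}c_{j,i,t}\,x_i^t,\qquad0\leq j\leq s,
\end{equation}
with coefficients in $K$. We say they are in \emph{general position} if, for $k\in\set{s,s+1}$, every set $I$ of $k$ indices, and every choice of $t_i\in S$, the matrix $(c_{j,i,t_i})_{0\leq j<k,\,i\in I}$ is invertible. Nothing is assumed about the constants $c_j$, and the variety below may be singular.

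\begin{theorem}\label{thm:vanishing}
In case (P) or (L), let $G_0,\dots,G_s$ be in general position, and let $V\subseteq\bG^m$ be the zero set of $G_0,\dots,G_{s-1}$. Then $V$ is empty or has dimension $m-s$, the groups $H_c^i(V,\cL(G_s))$ vanish for $i>m-s$, and
\begin{equation}\label{eq:betti}
\sum_i\dim H_c^i(V,\cL(G_s))\leq\binom msw_S^m.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We first choose a compactification. The complement of $\bG^m$ in $(\bP^1)^m$ is the union of the divisors $\set{x_i=\infty}$ and, in case (L), $\set{x_i=0}$. Blow up the product of the ideals $\cI_D+\cI_{D'}$ over all pairs $D,D'$ of these divisors. This does not alter $\bG^m$, and it makes each $\cI_D+\cI_{D'}$ invertible. Let $\overline V$ be the closure of $V$ in the blow-up, and let $\jmath:V\to\overline V$ be the inclusion.

Fix a closed point $z\in\overline V\setminus V$. Call an index $i$ \emph{polar} if $x_i(z)\notin\bG$. At least one index is polar.

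\emph{Step 1: at least $s+1$ indices are polar.} Choose a point $x\in V(K((\pi)))$ that specializes to $z$. For polar $i$, let $t_i=d$ if $x_i(z)=\infty$, and $t_i=-u$ if $x_i(z)=0$. Let $M>0$ be the largest order of a pole among the series $x_i^{t_i}$. Multiply the equations $G_j(x)=0$ by $\pi^M$ and set $\pi=0$. This gives
\[
\sum_{i\text{ polar}}c_{j,i,t_i}\,\xi_i=0,\qquad0\leq j<s,
\]
with $\xi_i\in K$ not all zero. By general position, any $s$ of the columns of this system are independent. So it has more than $s$ columns.

It follows that $V$ is the full preimage of $\bG^{m-s}$ under the projection of $\overline V$ to the last $m-s$ coordinates. The map $V\to\bG^{m-s}$ is thus proper and affine, hence finite. Since $V$ is defined by $s$ equations, it is empty or has dimension $m-s$.

\emph{Step 2: a motion inside $V$ along which $G_s$ oscillates.} Choose a set $I$ of $s+1$ polar indices. For $i\in I$, we now put
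\[
(\tau_i,\nu_i,t_i)=\begin{cases}(1/x_i,\ \nu,\ \nu)&\text{if }x_i(z)=\infty,\\(x_i,\ u,\ -u)&\text{if }x_i(z)=0.\end{cases}
\]
Then $\tau_i(z)=0$, $p\nmid\nu_i$, and $x_i^{t_i}=\tau_i^{-\nu_i}$. In the local ring at $z$, any two of the $\tau_i$ generate a principal ideal, so one divides the other. Hence one of them, which we call $\omega$, divides them all. Let $W$ be an affine neighborhood of $z$ in $\overline V$ on which all the $\tau_i$ and $\tau_i/\omega$ are regular, and let $U=W\cap V$. The $\tau_i$ have no zero on $U$.

Put $\rho_i=\tau_i^{\nu_i}/\omega$, a regular function on $W$. Introduce new variables $\eta=(\eta_i)_{i\in I}$, and let $W'\subseteq W\times\bA^{s+1}$ be the open set where all $1+\rho_i\eta_i\neq0$. Over $U$, define a point $x'\in\bG^m$ by replacing $\tau_i$ with $\tau_i/(1+\rho_i\eta_i)$ for $i\in I$, and leaving the other coordinates unchanged. Set
\[
E_j\eqdef\omega\cdot\bigl(G_j(x')-G_j(x)\bigr),\qquad0\leq j\leq s.
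\]
We claim that $E_j$ is regular on all of $W'$. A monomial of~\eqref{eq:G} with $i\in I$ has the form $\tau_i^{-h}$, and it contributes a constant multiple of
\[
\omega\tau_i^{-h}\bigl((1+\rho_i\eta_i)^h-1\bigr).
\]
If $h\leq\nu_i$, which includes all negative $h$, this equals $\tau_i^{\nu_i-h}(h\eta_i+\eta_i^2R)$ with $R$ regular on $W'$. If $h>\nu_i$, then we are in case (P), $h$ is a power of $p$, and $\nu_i\geq2$. The expression is then $\omega\,(\tau_i^{\nu_i-2}\cdot(\tau_i/\omega)\cdot\eta_i)^h$, which is regular as well. This proves the claim.

The same formulas show that $E_j$ vanishes when $\eta=0$, and that at $(z,0)$ only $h=\nu_i$ contributes to the derivative:
\[
\frac{\partial E_j}{\partial\eta_i}(z,0)=\nu_i\,c_{j,i,t_i}.
\]
By general position this $(s+1)\times(s+1)$ matrix is invertible. So the map $W'\to W\times\bA^{s+1}$, $(x,\eta)\mapsto(x,E_0,\dots,E_s)$, is \'etale at $(z,0)$. Shrink $W'$ and then $W$ so that this map is \'etale everywhere and $W'$ still contains $W\times\set{0}$. Let
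\[
\widetilde W\eqdef\set{E_0=\dots=E_{s-1}=0}\subseteq W',
\]
and let $\widetilde U$ be the part of $\widetilde W$ over $U$. With $v=E_s$, the map $(x,v):\widetilde W\to W\times\bA^1$ is \'etale. In particular, $\widetilde W$ is reduced and $\widetilde U$ is dense in it.

On $\widetilde U$ we have $G_j(x')=G_j(x)=0$ for $j<s$. Thus $\Theta(x,\eta)\eqdef x'$ maps $\widetilde U$ to $V$, and
\begin{equation}\label{eq:pull}
\Theta^*\cL(G_s)\cong\cL(G_s(x))\otimes\cL(v/\omega).
\end{equation}
The formula for $x'$ defines a map from all of $\widetilde W$ to $(\bP^1)^m$. It changes each $\tau_i$ only by a unit, so it pulls the ideals $\cI_D+\cI_{D'}$ back to invertible ideals. It therefore lifts to the blow-up, and $\Theta$ extends to a map $\widetilde W\to\overline V$. The zero section $\iota:W\to\widetilde W$ satisfies $\Theta\circ\iota=\mathrm{id}_W$.

\emph{Step 3: vanishing.} Write $\cL=\cL(G_s)$, and let $\tilde\jmath:\widetilde U\to\widetilde W$ be the inclusion. Pulling back by $\Theta$ and then by $\iota$ gives maps of stalks
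\[
(R\jmath_*\cL)_z\longrightarrow(R\tilde\jmath_*\Theta^*\cL)_{\iota(z)}\longrightarrow(R\jmath_*\cL)_z,
\]
whose composition is the identity. The middle term is zero by~\eqref{eq:pull} and Lemma~\ref{lem:phase}, since $\widetilde W$ is \'etale over $W\times\bA^1$ and $\omega(z)=0$. Hence $(R\jmath_*\cL)_z=0$.

As $z$ was arbitrary, $\jmath_!\cL=R\jmath_*\cL$. Since $\overline V$ is proper, $H_c^i(V,\cL)=H^i(V,\cL)$ for all $i$. The variety $V$ is affine, so by Artin's vanishing theorem these groups are zero for $i>m-s$.

\emph{Step 4: dimensions.} In case (P) with $s\geq1$, the bound~\eqref{eq:betti} is Theorem~\ref{thm:wz}. In case (P) with $s=0$, the K\"unneth formula gives total dimension $(\nu-1)^m$. Case (L) is Lemma~\ref{lem:toric} in the Appendix.
\end{IEEEproof}

\subsection{Counting patterns}

Call $P$ \emph{exceptional} if it is an additive polynomial of degree greater than one, that is, if all its exponents lie in $\set{1,p,p^2,\dots}$ and some exponent exceeds $1$. There is no exceptional $P$ unless $T$ contains a multiple of $p$.

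\begin{theorem}\label{thm:patterns}
Let $T$ be admissible of width $w$, and let $P=\sum_{t\in T}\gamma_tx^t$ be non-zero and not exceptional. For $1\leq s\leq m$ and $y\in\F_q^s$, let $N$ be the number of $0\leq k<n$ for which the sequence~\eqref{eq:seq} has $(a_k,\dots,a_{k+s-1})=y$. Then
\[
\abs*{N-q^{m-s}}<(2w)^m\,q^{(m-s+1)/2}.
\]
\end{theorem}

\begin{IEEEproof}
Let $S=\set{t:\gamma_t\neq0}$. If all elements of $S$ are negative, replace $\alpha$, $T$ and $P(x)$ by $\alpha^{-1}$, $-T$ and $P(1/x)$, which preserves the sequence. By our hypotheses $S$ now falls under (P) or (L), and $w_S\leq w$. Let $\Omega=\bG(\F_Q)$, which is $\F_Q$ or $\F_Q^*$, and put
\[
\Phi_j(x)\eqdef\Tr P(\alpha^jx),\qquad x\in\Omega.
\]
Then $a_{k+j}=\Phi_j(\alpha^k)$.

The set $\Omega$ consists of the $\F_q$-points of the Weil restriction of $\bG$ from $\F_Q$ to $\F_q$, and $\Phi_j$ is a regular function on this variety. Concretely, take a basis $\theta_1,\dots,\theta_m$ of $\F_Q$ over $\F_q$ and write $x=\sum_lX_l\theta_l$. Over $K$, the linear forms $x_i=\sum_lX_l\theta_l^{q^i}$ identify the variety with $\bG^m$, and
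\begin{equation}\label{eq:Phi}
\Phi_j=\sum_{i=0}^{m-1}\sum_{t\in S}\gamma_t^{q^i}\bigl(\alpha^{tq^i}\bigr)^jx_i^t.
\end{equation}
Fix $0\leq j<s$ and $\lambda\in\F_q^*$. The functions
\[
\Phi_0-y_0,\ \dots,\ \Phi_{j-1}-y_{j-1},\ \lambda(\Phi_j-y_j)
\]
are in general position. Indeed, after rescaling rows and columns, the matrices to be checked are Vandermonde matrices, and their nodes are distinct by~\eqref{eq:distinct}. Let $\Omega_j$ be the set of $x\in\Omega$ with $\Phi_i(x)=y_i$ for all $i<j$. Theorems~\ref{thm:deligne} and~\ref{thm:vanishing} give
\[
\abs*{\sum_{x\in\Omega_j}\psi\bigl(\lambda(\Phi_j(x)-y_j)\bigr)}\leq\binom mjw^mq^{(m-j)/2}.
\]
The average of the sum on the left over all $\lambda\in\F_q$ is $\abs{\Omega_{j+1}}$. Separating the term $\lambda=0$, we get
\[
\abs*{\abs{\Omega_{j+1}}-\frac{\abs{\Omega_j}}q}\leq\binom mjw^mq^{(m-j)/2}.
\]
Multiply by $q^{-(s-1-j)}$ and sum over $0\leq j<s$ to obtain
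\[
\abs*{\abs{\Omega_s}-\frac{\abs\Omega}{q^s}}\leq w^mq^{(m-s+1)/2}\sum_{j=0}^{s-1}\binom mjq^{-(s-1-j)/2}\leq(2^m-1)\,w^mq^{(m-s+1)/2}.
\]
In case (P) we have $\abs\Omega=q^m$, and $N$ differs from $\abs{\Omega_s}$ by at most $1$. In case (L) we have $\abs\Omega=q^m-1$ and $N=\abs{\Omega_s}$. Either way the additional error is at most $1<w^mq^{(m-s+1)/2}$.
\end{IEEEproof}

\begin{corollary}\label{cor:all}
Under the hypotheses of Theorem~\ref{thm:patterns}, the sequence~\eqref{eq:seq} contains every pattern of length
\[
s\leq m-1-2m\log_q(2w).
\]
\end{corollary}

\begin{IEEEproof}
For such $s$ we have $(2w)^mq^{(m-s+1)/2}\leq q^{m-s}$, so $N>0$.
\end{IEEEproof}

\begin{remark}
Exceptional polynomials have to be excluded. For $P=x^p-x$, every symbol $a_k$ has trace zero over $\F_p$, so even some patterns of length one are missing. The length in Corollary~\ref{cor:all} is also best possible for large $q$. When $q\geq(2w)^{2m}$ all patterns of length $m-2$ occur, while the proof of Theorem~\ref{thm:exact} below exhibits sequences that miss a pattern of length $m-1$.
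\end{remark}

\section{Burst-Covering Radius over Large Alphabets}
\label{sec:radius}

We now return to the codes. The lower bound in the next theorem is the basic one from~\cite{SS26a}.

\begin{theorem}\label{thm:radius}
If $T$ is admissible of width $w$, then for every primitive element $\alpha$,
\[
r-m+1\leq b(\cC_T)\leq r-m+1+\ceil*{2m\log_q(2w)}.
\]
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:single} with $s=m$, a monomial $P$ has $Z(P)\leq m-1$. Lemma~\ref{lem:runs} then gives the lower bound.

For the upper bound we need $Z(P)\geq m-1-\ceil{2m\log_q(2w)}$ for every $P\neq0$. If $P$ is not exceptional, this follows from Corollary~\ref{cor:all}. If $P$ is exceptional, then $x\mapsto(\Tr P(\alpha^jx))_{0\leq j<m-1}$ is a homomorphism of additive groups from $\F_Q$ to $\F_q^{m-1}$. It has a non-zero kernel, so $Z(P)\geq m-1$.
\end{IEEEproof}

Once $q\geq(2w)^{2m}$, only two values of the radius remain. A divisibility condition decides between them.

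\begin{theorem}\label{thm:exact}
Suppose that no element of $T$ is divisible by $p$, and that $q\geq(2w)^{4m}$. Then for every primitive element $\alpha$,
\[
b(\cC_T)=\begin{cases}r-m+1&\text{if }\gcd\bigl(t,\frac{q^m-1}{q-1}\bigr)=1\text{ for all }t\in T,\\r-m+2&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:radius} and Lemma~\ref{lem:runs}, the radius is $r-m+1$ if every $P\neq0$ has $Z(P)\geq m-1$, and it is $r-m+2$ otherwise. By~\eqref{eq:single}, for $\gamma,x\in\F_Q^*$,
\begin{equation}\label{eq:line}
\Tr(\gamma\alpha^{tj}x^t)=0\text{ for }0\leq j<m-1\quad\Longleftrightarrow\quad\gamma x^t\in\zeta_t\F_q^*.
\end{equation}
The group $\F_Q^*/\F_q^*$ is cyclic of order $(q^m-1)/(q-1)$. If some $t\in T$ is not prime to this order, choose $\gamma$ so that the class of $\zeta_t/\gamma$ is not a $t$th power. Then $Z(\gamma x^t)<m-1$, which settles the second case.

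Now assume that every $t\in T$ is prime to this order, and let $P\neq0$. We use the notation from the proof of Theorem~\ref{thm:patterns}, so that the largest exponent $d$ of $P$ is positive. Let $V$ be the $\F_q$-variety $\Phi_0=\dots=\Phi_{m-2}=0$. It has dimension at most one by Theorem~\ref{thm:vanishing}. We need a non-zero $\F_q$-point of $V$.

Choose $\xi_0\in\F_Q^*$ with $\gamma_d\xi_0^d\in\zeta_d\F_q^*$. For an indeterminate $\pi$, consider the equations
\[
\pi^d\Phi_j(\xi/\pi)=\sum_{t\in S}\pi^{d-t}\Tr(\gamma_t\alpha^{tj}\xi^t)=0,\qquad0\leq j<m-1,
\]
in an unknown unit $\xi\in\F_Q[[\pi]]$, where the trace is applied coefficientwise. By~\eqref{eq:line}, $\xi_0$ is a solution modulo $\pi$. The differential there is
\[
h\longmapsto\bigl(d\cdot\Tr(\gamma_d\xi_0^{d-1}\alpha^{dj}h)\bigr)_{0\leq j<m-1}.
\]
It is surjective, because $p\nmid d$ and $\alpha^d$ has degree $m$ over $\F_q$. Hensel's lemma lifts $\xi_0$ to a solution, so $V$ has a non-constant $\F_q((\pi))$-point. The closure of this point is a one-dimensional component $\Gamma$ of $V$ whose function field embeds in $\F_q((\pi))$. As $\F_q$ is algebraically closed in $\F_q((\pi))$, the curve $\Gamma$ is geometrically irreducible.

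In case (P), $V$ is cut out in $\bA^m$ by $m-1$ equations of degree less than $w$. In case (L), embed $V$ in $\bA^{2m}$ by $x\mapsto(x,x^{-1})$, which adds $m$ quadratic equations. By B\'ezout's inequality, $\Gamma$ has degree $D\leq2^mw^{m-1}$, and so $\sqrt q\geq4D^2$. The projective closure of $\Gamma$ has arithmetic genus at most $D^2/2$, and at most $D$ points at infinity. The Weil bound for singular curves~\cite{AP96} now gives
\[
\abs{\Gamma(\F_q)}\geq q-D^2\sqrt q-D\geq\frac q2\geq2.
\]
Thus $V$ has a non-zero $\F_q$-point, and $Z(P)\geq m-1$.
\end{IEEEproof}

Specializing to the codes of Example~\ref{ex:codes} gives the following.

\begin{corollary}\label{cor:bchmelas}
For every primitive element $\alpha$:
\begin{itemize}
\item[1)] If $2\leq\delta\leq q$ and $\delta\leq\max\set{2p,6}$, the burst-covering radius of $\BCH_q(\delta,m)$ satisfies
\[
(\delta-2)m+1\leq b\leq(\delta-2)m+1+\ceil*{2m\log_q(2\delta)}.
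\]
If moreover $\delta\leq p$ and $q\geq(2\delta)^{4m}$, then $b=(\delta-2)m+1$ when $(q^m-1)/(q-1)$ has no prime factor smaller than $\delta$, and $b=(\delta-2)m+2$ otherwise.
\item[2)] If $q^m>4$, the burst-covering radius of $\Melas_q(m)$ satisfies
\[
m+1\leq b\leq m+1+\ceil*{\frac{4m}{\log_2q}}.
\]
If $q\geq256^m$, then $b=m+1$.
\end{itemize}
\end{corollary}

\begin{example}
Take $q=2^{32}$ and any $m\geq2$. The Melas code has $m+1\leq b\leq1.125m+2$, and the double-error-correcting BCH code ($\delta=5$) has $3m+1\leq b\leq3.21m+2$. The Weil bound gives only about $1.5m$ and $3.5m$, respectively.
\end{example}

\section{Lower Bounds over a Fixed Alphabet}
\label{sec:lower}

Theorem~\ref{thm:exact} cannot hold without some lower bound on $q$ in terms of $m$. We show that for fixed $q$, including $q=2$, the excess $b-(r-m)$ can be unbounded. By Lemma~\ref{lem:runs}, these are results on the absence of patterns from LFSR sequences, of the kind requested in~\cite{SS26a}. The first adapts Richards' construction of long gaps between sums of two squares~\cite{Ric82}.

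\begin{theorem}\label{thm:melaslower}
For every $q$, every $m\geq4q$, and every primitive element $\alpha$,
\[
b(\Melas_q(m))\geq m+\floor*{\log_q(m/4)}.
\]
\end{theorem}

\begin{IEEEproof}
Put $Y=X+X^{-1}$. The principal ideal domain $R=\F_q[X,X^{-1}]$ is a free $\F_q[Y]$-module with basis $1,X$. The norm of $f=u+vX$, where $u,v\in\F_q[Y]$, is
\[
N_f(Y)=f(X)f(X^{-1})=u^2+Yuv+v^2.
\]
For $f\in\F_q[X]$ we have $\deg N_f\leq\deg f$. Call a monic irreducible $\varpi\in\F_q[Y]$ \emph{inert} if it remains prime in $R$. An inert prime divides every non-zero norm to an even power. Any other prime is a constant times the norm of one of its prime factors in $R$. So a non-zero polynomial in which all inert primes have even multiplicity is a constant times a norm.

We first find $h_0$ of degree at most $1$ such that no $h\equiv h_0\pmod{Y^2-4}$ has the form $c(u^2+Yuv+v^2)$. If $q$ is odd, then $h(2)h(-2)$ is a square for every $h$ of this form, and we choose $h_0$ with $h_0(2)h_0(-2)$ a non-square. If $q$ is even, we take $h_0=1+\theta Y$ with $\theta\notin\set{z^2+z:z\in\F_q}$. Here a congruence modulo $Y^2$ would force $c(u(0)+v(0))^2=1$ and $cu(0)v(0)=\theta$. Then $\theta=z^2+z$ for $z=u(0)/(u(0)+v(0))$, a contradiction. In both cases, every $h\equiv h_0\pmod{Y^2-4}$ has an inert factor of odd multiplicity.

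Let $\kappa=\floor{\log_q(m/4)}\geq1$, and define
\[
L\eqdef\prod_{\varpi\text{ inert},\ \deg\varpi\leq\kappa}\varpi^{\floor{\kappa/\deg\varpi}+1}.
\]
The degrees of the monic irreducible polynomials whose degree divides $j$ add up to $q^j$. Hence $\deg L\leq2\sum_{j=1}^\kappa q^j<4q^\kappa\leq m$. Let $M$ be the minimal polynomial of $\beta=\alpha+\alpha^{-1}$. It has degree $m$ by~\eqref{eq:distinct}, so it is prime to $L$. So is $Y^2-4$, because $Y\pm2=X^{-1}(X\pm1)^2$ is not inert. Choose $A\in\F_q[Y]$ with $\deg A<m$ and
\[
(Y^2-4)A\equiv h_0M\pmod L.
\]

Suppose the syndrome $(A(\beta),1)$ is a combination of $m+\kappa-1$ consecutive columns. Then it equals $(\alpha^kf(\alpha),\alpha^{-k}f(\alpha^{-1}))$ for some $k$ and some non-zero $f\in\F_q[X]$ of degree at most $m+\kappa-2$. Multiplying the two entries gives $N_f(\beta)=A(\beta)$. So $N_f=A+BM$ with $\deg B\leq\kappa-2$, and
\[
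(Y^2-4)N_f\equiv Mh\pmod L,\qquad\text{where }h=h_0+B\cdot(Y^2-4).
\]
Some inert $\varpi$ divides $h$ to an odd power. Since $\deg h\leq\kappa$, this power is smaller than the power of $\varpi$ in $L$. Therefore $\varpi$ divides $N_f$ to the same odd power, which is impossible.
\end{IEEEproof}

For $q=2$ this reads $b\geq m+\floor{\log_2m}-2$, an inequality that is trivially true for $3\leq m<8$ as well. For BCH codes we prescribe the characters of the values of all low-degree polynomials. This use of the Weil bound is the one by which optimum cyclic burst-correcting codes were found in~\cite{AMOT86}.

\begin{theorem}\label{thm:bchlower}
Fix $e\geq2$, and let $q=2$ and $T=\set{1,3,\dots,2e-1}$. For every sufficiently large even $m$ there is a primitive element $\alpha$ for which the binary BCH code $\cC_T$ has
\[
b(\cC_T)\geq(e-1)m+\log_2m+\log_2\log_2m-O(1).
\]
\end{theorem}

\begin{IEEEproof}
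Condition~\eqref{eq:distinct} holds for large $m$. Let $\kappa$ be the largest integer with $2^{\kappa+2}/\kappa\leq m/4$, so that $\kappa=\log_2m+\log_2\log_2m+O(1)$. Let $f_1,\dots,f_J$ be the irreducible binary polynomials of degree at most $\kappa$, other than $X$. Then $J\leq\sum_{j=1}^\kappa2^j/j\leq2^{\kappa+2}/\kappa\leq m/4$, and so $3^J\leq2^{0.4m}$.

Since $m$ is even, $\F_Q^*$ has a character $\chi$ of order $3$. No $f_i(\alpha^3)$ vanishes when $\alpha$ is primitive. Let $\varphi$ and $\mu$ denote the Euler and M\"obius functions. The number of primitive $\alpha$ with $\chi(f_i(\alpha^3))=1$ for all $i$ is
\[
\frac{\varphi(n)}{3^Jn}\sum_{d\mid n}\frac{\mu(d)}{\varphi(d)}\sum_{\chi'\text{ of order }d}\ \sum_{k\in\set{0,1,2}^J}\ \sum_{x\in\F_Q^*}\chi'(x)\,\chi\Bigl(\prod_{i=1}^Jf_i(x^3)^{k_i}\Bigr).
\]
The innermost sum equals $n$ when $d=1$ and $k=0$. The polynomials $X,f_1(X^3),\dots,f_J(X^3)$ are squarefree, pairwise coprime, and of total degree $O(2^\kappa)$. So by the Weil bound~\cite[Theorem~5.41]{LN97}, every other innermost sum is $O(2^{\kappa+m/2})$. As $n$ has $2^{o(m)}$ divisors, these terms add up to at most $2^{0.9m+o(m)}<n$. The count is therefore positive.

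For such an $\alpha$, the value $f(\alpha^3)$ is a non-zero cube for every non-zero $f\in\F_2[X]$ of degree at most $\kappa$. Choose $\gamma\neq0$ so that $\zeta_3/\gamma$ is not a cube. By~\eqref{eq:single}, $Z(\gamma x^3)<m-\kappa-1$. Lemma~\ref{lem:runs} gives $b(\cC_T)\geq(e-1)m+\kappa+2$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

Over large alphabets, the term $m/2$ in~\eqref{eq:gap} reflects only the limits of the Weil bound. For admissible sets of zeros of fixed width, the burst-covering radius is $r-m+O(1+m/\log q)$. When $q$ is exponentially large in $m$ and the exponents are prime to $p$, it is given by an explicit formula that does not depend on the primitive element.

Three questions remain. The first is the upper bound over small alphabets, and over $\F_2$ in particular, where the factor $(2w)^m$ in Theorem~\ref{thm:patterns} overwhelms the main term. The proof of Theorem~\ref{thm:melaslower} indicates the difficulty: for Melas codes one must find a norm of low degree in every residue class modulo a prime of $\F_q[Y]$. This resembles the problem of passing the level of distribution $2/3$ for the divisor function, where the results of~\cite{Saw21} also need $q$ to be large.

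The second is whether Theorem~\ref{thm:radius} holds without admissibility. The first narrow-sense case left out in characteristic $2$ is designed distance $7$.

The third is whether a logarithmic lower bound holds for binary BCH codes for every $m$ and every primitive element, as it does for Melas codes.

\appendix

We complete the proof of Theorem~\ref{thm:vanishing}. Let $F$ be a Laurent polynomial in $N$ variables over $K$, and let $\Delta(F)$ be the convex hull of its exponents and the origin. One calls $F$ \emph{non-degenerate} if, for each face of $\Delta(F)$ not containing the origin, the sum of the terms of $F$ on that face has no critical point in $(K^*)^N$. Suppose this holds and $\Delta(F)$ has dimension $N$. Then the compactly supported cohomology of $\cL(F)$ on the torus lies in degree $N$ and has dimension $N!\Vol\Delta(F)$ (see~\cite{AS89} and~\cite[Theorem~1.3]{DL91}). We reduce to this situation by the specialization principle used in~\cite{WZ25}.

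\begin{lemma}\label{lem:toric}
In case (L) of Theorem~\ref{thm:vanishing}, $H_c^i(V,\cL(G_s))=0$ for $i<m-s$, and
\[
\dim H_c^{m-s}(V,\cL(G_s))\leq\binom ms(d+u)^m.
\]
\end{lemma}

\begin{IEEEproof}
Let $B$ be the affine space of all tuples $(G_0,\dots,G_s)$ of the form~\eqref{eq:G}, where now all non-zero exponents in $[-u,d]$ are allowed. Let $\cV\subseteq\bG^m\times B$ be defined by $G_0=\dots=G_{s-1}=0$, and let $\phi:\cV\to B$ be the projection. The equations determine the constants $c_0,\dots,c_{s-1}$ from the remaining coordinates, so $\cV$ is smooth of dimension $\dim B+m-s$.

Since $\phi$ is affine, $R\phi_!\cL(G_s)[\dim\cV]$ lies in non-negative perverse degrees~\cite[Corollaire~4.1.2]{BBD82}. Hence $R^i\phi_!\cL(G_s)=0$ for $i<m-s$, which is the first claim. It also follows that $R^{m-s}\phi_!\cL(G_s)$ has no non-zero local section supported on a proper closed subset of $B$. This sheaf therefore embeds in the direct image of its restriction to a dense open set on which it is lisse. As $B$ is normal, no stalk is larger than the generic one. So it suffices to treat a general tuple.

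For a general tuple, all minors of all the matrices $(c_{j,i,t_i})_{j,i}$ are non-zero. By Bertini's theorem, we may also assume that any subfamily of $G_0,\dots,G_{s-1}$ has independent differentials at its common zeros. Steps 1--3 of the proof of Theorem~\ref{thm:vanishing} apply to such a tuple. Its cohomology thus lies in degree $m-s$, and we only need the Euler characteristic $\chi_c$.

Introduce variables $f_0,\dots,f_{s-1}$, and put $f_s=1$. Integrating $\cL(\sum_{j\leq s}f_jG_j)$ over $f\in\bA^s$ gives $\cL(G_s)$ on $V$, with an even shift, and zero outside $V$. Splitting $\bA^s$ according to the set $J$ of non-zero coordinates yields
\begin{equation}\label{eq:euler}
\chi_c(V,\cL(G_s))=\sum_{J\subseteq\set{0,\dots,s-1}}\chi_c\bigl(\bG^m\times\bG^J,\cL(F_J)\bigr),\qquad F_J\eqdef\sum_{j\in J\cup\set s}f_jG_j.
\end{equation}
Let $\Delta_0\subseteq\mathbb{R}^m$ be the convex hull of the points $d\mathbf{e}_i$ and $-u\mathbf{e}_i$, where the $\mathbf{e}_i$ are the unit vectors. It has volume $(d+u)^m/m!$. The polytope $\Delta(F_J)$ is the product of $\Delta_0$ and a standard simplex of dimension $\abs J$.

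We check that $F_J$ is non-degenerate. A face of $\Delta(F_J)$ is given by a face $\sigma$ of $\Delta_0$ and a non-empty set $J'\subseteq J\cup\set s$. There are two ways for it to avoid the origin.
\begin{itemize}
\item $\sigma=\Delta_0$ and $s\notin J'$. A critical point would give a common zero of the $G_j$, $j\in J'$, at which their differentials are dependent. We have excluded this.
\item $\sigma$ is a proper face. It then has vertices $t_i\mathbf{e}_i$ for $i$ in some set $I$, with $t_i\in\set{d,-u}$, and the terms on the face are $\sum_{j\in J'}\sum_{i\in I}c_{j,i,t_i}f_jx_i^{t_i}$. Since $p\nmid t_i$, a critical point satisfies $\sum_{j\in J'}c_{j,i,t_i}f_j=0$ for all $i\in I$, which forces $\abs{J'}>\abs I$. It also satisfies $\sum_{i\in I}c_{j,i,t_i}x_i^{t_i}=0$ for all $j\in J'\setminus\set s$, which forces $\abs I>\abs{J'}-1$. These two inequalities are incompatible.
\end{itemize}
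The right-hand side of~\eqref{eq:euler} is therefore
\[
\sum_{k=0}^s\binom sk(-1)^{m+k}\binom{m+k}m(d+u)^m=(-1)^{m-s}\binom ms(d+u)^m,
\]
where the last equality holds because the $s$th finite difference of $k\mapsto\binom{m+k}m$ at $0$ is $\binom m{m-s}$.
\end{IEEEproof}

\end{document}
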